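# Confidence Regions for Density Level Sets with Coverage Error Close to 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smoothed bootstrap confidence regions for a level set of a density on $\mathbb R^d$. Up to logarithms, the known bounds on their coverage error are $n^{-1/(d+6)}$ for densities with Lipschitz second derivatives and $n^{-1/(d+4)}$ under further smoothness. For Hölder smoothness $s\ge3$ we obtain the bound $n^{-(s-1)/(s+d+1)+\varepsilon}$, for every $\varepsilon>0$, with regions of the same order of width. This gives $n^{-2/(d+4)+\varepsilon}$ for Lipschitz second derivatives, and $n^{-1+\varepsilon}$ in every dimension for sufficiently smooth densities. The proof combines a coupling that maps one contour onto another with an expansion for the law of the supremum of a kernel empirical process.

*AMS subject classifications.* Primary 62G07; secondary 62G09, 62G15.

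*Keywords and phrases.* Level sets, coverage error, smoothed bootstrap, second-order accuracy.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$. Fix $\lambda>0$ and $\alpha\in(0,1)$, and put $C=\{f\ge\lambda\}$ and $C^-=\{f>\lambda\}$. A kernel estimator $\hat f$ with bandwidth $h$ and a threshold $\hat b\ge0$ give the inner and outer sets
$$\hat C_\ell=\{\hat f>\lambda+\hat b\},\qquad \hat C_u=\{\hat f\ge\lambda-\hat b\}.$$
Our subject is the coverage error
$$\mathrm{err}_n=\big|P[\hat C_\ell\subset C^-\text{ and }C\subset\hat C_u]-(1-\alpha)\big|$$
when $\hat b$ is a bootstrap quantile.

Mammen and Polonik (2013, Theorem 3.1) chose $\hat b$ by the smoothed bootstrap. For Lipschitz second derivatives and $h\asymp n^{-1/(d+4)}$ they obtained $\mathrm{err}_n=O(n^{-1/(d+6)}\log n)$. Qiao and Polonik (2019, Theorem 2.3 and Remark 2.4) reached $n^{-1/(d+4)}(\log n)^{3/2}$ with four derivatives and a bias correction. This is the best rate known to us. Both bounds contain the terms $h$ and $(nh^d)^{-1/4}$, so neither more smoothness nor another bandwidth takes them below $n^{-1/(d+4)}$.

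We keep the form of the regions and resample from a pilot estimate, taking the bootstrap supremum over the contour of that same estimate. The table gives the exponents $a$ in $\mathrm{err}_n=O(n^{-a+\varepsilon})$ for $h\asymp n^{-1/(d+4)}$ and Hölder smoothness $s$. The case $s=3$ is that of Lipschitz second derivatives. A separate pilot needs only a fraction $1/\log n$ of the data.

| | $s=3$ | $s=4$ | $s\to\infty$ |
|---|---|---|---|
| Best earlier bound | $1/(d+6)$ | $1/(d+4)$ | $1/(d+4)$ |
| Second-order kernel, separate pilot | $1/(d+5)$ | $2/(d+6)$ | $1$ |
| Higher-order kernel, no splitting | $2/(d+6)$ | $3/(d+8)$ | $1/2$ |
| Higher-order kernel, separate pilot | $2/(d+4)$ | $3/(d+5)$ | $1$ |

For $s>5+8/d$ the bound in the last row is smaller than $1/(nh^d)$, the reciprocal of the local sample size.

Section 2 contains two general lemmas. The first turns expansions of distribution functions into coverage bounds. The second provides such an expansion for the probability of a convex set. Section 3 states and proves the main theorem, Section 4 lists open questions, and the auxiliary results are proved in the Appendix.

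Other confidence regions for level sets are due to Chen, Genovese and Wasserman (2017), Sommerfeld, Sain and Schwartzman (2018), and Cheng and Chen (2019). Bootstrap approximations of suprema are commonly derived from a coupling and an anti-concentration bound; see Neumann (1998), Chernozhukov, Chetverikov and Kato (2014), and Cattaneo, Masini and Underwood (2026). That route gives an error linear in the coupling distance, whereas ours is quadratic in its stochastic part. Coverage expansions are known for a density at one point (Hall, 1992) and for high-dimensional maxima with invertible covariance matrix and Stein kernels (Koike, 2024). Neither setting includes a supremum over an estimated surface.

## 2 General bounds for coverage probabilities

### 2.1 From expansions to coverage

The $a$-quantile of a distribution function $F$ is $\inf\{t:F(t)\ge a\}$. Let $Z$ have distribution function $F$. Let $F^*$ be a random distribution function with $(1-\alpha)$-quantile $\hat t$. Let $F_0$ be a fixed distribution function with $(1-\alpha\pm\delta)$-quantiles $t_\pm$, where $0<\delta<\min(\alpha,1-\alpha)$.

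**Conditions (P).** There are numbers $\gamma,\omega>0$ and $D_\pm$, integrable variables $\xi_\pm$, and an event $\mathcal E$ with $P(\mathcal E)\ge1-\delta$, such that on $\mathcal E$, for all $t$ and all $|\tau|\le2\gamma$,
$$F_0(t-\gamma)-\delta\le F^*(t)\le F_0(t+\gamma)+\delta,\tag{P1}$$
$$|F(t_\pm+\tau)-(1-\alpha)-D_\pm\tau|\le\omega,\tag{P2}$$
$$|F^*(t_\pm+\tau)-(1-\alpha)-D_\pm\tau-\xi_\pm|\le\omega.\tag{P3}$$

**Lemma 2.1** *Under (P),*
$$|P(Z\le\hat t)-(1-\alpha)|\le\gamma\max|D_\pm|+\omega+\delta.$$
*If $Z$ is independent of $F^*$, the left side is also at most $\max|E\xi_\pm1_{\mathcal E}|+2\omega+3\delta$.*

**Remark.** The first bound is a variant of Lemmas 2.2 and 2.3 of Mammen and Polonik (2013). In the second, the leading bootstrap error enters only through its mean. No lower bound on $D_\pm$ is needed.

### 2.2 Perturbing a family of linear constraints

Let $(\mathbf Y,V)\in\mathbb R^l\times\mathbb R$, with $1\le l\le N$, have a compactly supported $C^2$ density $\pi$. Assume that its first and second partial derivatives have $L^1$ norm at most $N$. Let
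$$\ell_x(\mathbf y)=\ell_x(0)-w_x\cdot\mathbf y,\qquad |w_x|_\infty\le N,$$
depend continuously on $x$ in a compact metric space. Put $H=\min_x\ell_x$, and let $x(\mathbf y)$ be a measurable minimizer.

**Lemma 2.2** *Let $\Delta_x(\mathbf y)$ be continuous in $x$ and measurable in $\mathbf y$, with*
$$|\Delta_x|\le\gamma,\qquad|\Delta_x-\Delta_{x'}|\le\gamma|w_x-w_{x'}|_\infty+\omega.\tag{2.1}$$
*If $\tilde H$ is measurable and $|\tilde H-\min_x(\ell_x+\Delta_x)|\le\omega$, then*
$$\Big|P(V\le\tilde H(\mathbf Y))-P(V\le H(\mathbf Y))-\int\pi(\mathbf y,H(\mathbf y))\,\Delta_{x(\mathbf y)}(\mathbf y)\,d\mathbf y\Big|\le3N^4\gamma^2+2N\omega.$$

The linear term is that of Aleksandrov's variational lemma for Wulff shapes (Schneider, 2014, Section 7.5). We need the quadratic remainder, with its polynomial dependence on the dimension.

## 3 Density level sets and the smoothed bootstrap

A kernel has *order* $r$ if it integrates to one and its moments of degrees $1,\dots,r-1$ vanish. Write $K_h=h^{-d}K(\cdot/h)$ and $m=nh^d$. Define
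$$\hat f(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad\hat p(x)=\frac1{n'}\sum_{i=1}^{n'}L_g(x-X_i').$$
The pilot sample $X'_1,\dots,X'_{n'}$ is either the original sample or a *separate* one, meaning an independent sample from $f$ with $n/\log n\le n'\le n$.

For a function $p$, let $P_p$ be the law with density $p$ on $\{p>\lambda/2\}$ that puts its remaining mass at an extra point, where all kernels vanish. Let $\hat f^*$ be the estimator $\hat f$ computed from $n$ independent draws from $P_{\hat p}$.

**(A) Assumptions.**

(A.i) For some $s>2$, $f$ has bounded derivatives up to order $\lceil s\rceil-1$. Those of that order are Hölder continuous with exponent $s+1-\lceil s\rceil$.

(A.ii) The set $\{f=\lambda\}$ is nonempty, and $\nabla f\ne0$ on it.

(A.iii) $K$ and $L$ are $C^\infty$ and supported in the unit ball, and $K$ has order $r\ge2$. Put $j=r$ if $r<s$, and $j=1$ otherwise. The order of $L$ is at least $s-j+1$.

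(A.iv) For some $c>0$, $h\le g\le n^{-c}$ and $nh^{d+2}\ge n^c$. Also $B:=\sqrt m\,h^{\min(r,s)}=O(1)$.

We take $\hat b$ to be the $(1-\alpha)$-quantile, given the pilot sample, of

- **Case (a), $r<s$:** $\ \sup_{\{\hat p=\lambda\}}|\hat f^*-\lambda|$;
- **Case (b), $r\ge s$:** $\ \sup_{\{\hat p=\lambda\}}|\hat f^*-E^*\hat f^*|$.

Set $\hat b=0$ if $P_{\hat p}$ does not exist or $\{\hat p=\lambda\}$ is empty. Qiao and Polonik (2019) use both kinds of centring, with the supremum taken over the contour of $\hat f$. Put
$$\gamma_n=(ng^{d+2j})^{-1/2},\qquad\rho_n=\begin{cases}g^{s-r}&\text{in case (a)},\\ g^{s-1}+B^2+Bm^{-1/4}&\text{in case (b)}.\end{cases}$$

**Theorem 3.1** *Under (A), for every $\varepsilon>0$,*
$$\mathrm{err}_n=O\big(n^\varepsilon(\rho_n+\gamma_n)\big).$$
*With a separate pilot sample,*
$$\mathrm{err}_n=O\big(n^\varepsilon(\rho_n+\gamma_n^2)\big).$$

Now let $h\asymp n^{-1/(d+4)}$. In case (b) with $s\ge3$ we have $B^2+Bm^{-1/4}=O(h^{s-1})$. Balancing the remaining terms gives the following rates.

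**Corollary 3.2** *Assume (A) and $h\asymp n^{-1/(d+4)}$. Then $\mathrm{err}_n=O(n^{-a+\varepsilon})$ for every $\varepsilon>0$, where*

1. *$a=\frac{s-2}{s+d+2}$ if $r=2$, the pilot is separate and $g\asymp n^{-1/(s+d+2)}$;*
2. *$a=\frac{s-1}{2s+d}$ if $r\ge s\ge3$ and $g\asymp n^{-1/(2s+d)}$, with either pilot;*
3. *$a=\frac{s-1}{s+d+1}$ if $r\ge s\ge3$, the pilot is separate and $g\asymp n^{-1/(s+d+1)}$.*

In these settings $\hat b=O_P(\sqrt{\log n/m})$, as for the earlier regions. This follows from (5.1) below and Bernstein's inequality. For $s=3$, part 1 allows one nonnegative kernel to serve as both $K$ and $L$.

**Proof of Theorem 3.1.** We reduce coverage to an event on the contour, state two auxiliary results, and verify Conditions (P). Throughout, $n$ is large and $\lesssim$ means inequality up to a constant. An event holds *w.o.p.* (with overwhelming probability) if it fails with probability $O(n^{-a})$ for every $a$. These bounds will be uniform in the functions involved. We may assume $\gamma_n\le n^{-\varepsilon/2}$, since otherwise there is nothing to prove.

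*Preliminaries.* Put $k_x(y)=K((x-y)/h)$ and $\mathcal Bp=\sqrt m(K_h*p-p)$. For independent $U_i\sim P_p$, let
$$\nu_p(k)=m^{-1/2}\sum_{i=1}^n\{k(U_i)-Ek(U_i)\}.$$
Suppose $\kappa_x(y)$ is bounded by one, is $h^{-1}$-Lipschitz in $x$, and vanishes for $|x-y|\ge2h$. For the process $\nu$ formed in this way from any bounded density or subdensity,
$$\sup_x|\nu(\kappa_x)|\le\log n\quad\text{w.o.p.}\tag{3.1}$$
To see this, divide $\mathbb R^d$ into unit cubes. Only $O(n^2)$ of them have a threefold enlargement of mass at least $n^{-2}$. On these, apply Bernstein's inequality on an $n^{-2}$-net. By a union bound, w.o.p. none of the other enlarged cubes contains more than $\log n$ observations, which gives (3.1) there too.

Since $f$ is integrable and uniformly continuous, it vanishes at infinity. Fix a small $a_0>0$ and a mollification $f_0$ of $f$ that is sufficiently close to $f$ in $C^1$. The flow of $\nabla f_0/|\nabla f_0|^2$ gives smooth coordinates $(\sigma,z)\in\Sigma\times[-a_0,a_0]$ on $\mathcal O=\{|f_0-\lambda|\le a_0\}$. Here $\Sigma=\{f_0=\lambda\}$ is compact and $z=f_0-\lambda$. Every $p$ in a small fixed $C^1$ neighbourhood of $f$ has the following properties:

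- On $\mathcal O$ we have $p>\lambda/2$ and $\partial_zp\ge1/2$.
- Outside $\mathcal O$, $p-\lambda$ has the sign of $f-\lambda$.
- The contour $\{p=\lambda\}$ is a uniformly Lipschitz graph $z=\zeta_p(\sigma)$ with $|\zeta_p|\le a_0/4$.
- $P_p$ exists, because $\{f>\lambda/4\}$ has finite volume and $f$-mass less than one.

By (3.1) and (A.iv), $\hat f$ and $\hat p$ lie in this neighbourhood w.o.p. Since $f$ and $\hat f$ then both increase in $z$, the coverage event coincides w.o.p. with $\{Z\le\hat t\}$, where
$$Z=\sqrt m\sup_{\{f=\lambda\}}|\hat f-\lambda|,\qquad\hat t=\sqrt m\,\hat b.$$

We compare both $f$ and $\hat p$ with $q=E\hat p=L_g*f$. Note that $\sup|\nabla^iq|\lesssim g^{\min(0,s-i)}$. From now on $M=\{q=\lambda\}$ and $\nu=\nu_q$. Define
$$|\phi|_l=\max_{0\le i\le l}g^{i-1}\sup|\nabla^i\phi|.$$

**Lemma 3.3** *For $l\ge2$ there is $\theta_0>0$ with the following property. Let $|\phi|_l\le1$, $|\theta|\le\theta_0$ and $p_\theta=q+\theta\phi$. There are a map $\psi_\theta(x)$ and functions $k^\theta_x(y)$, defined for $x$ within distance $h$ of $M$, such that:*

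*(i) $\psi_\theta(M)=\{p_\theta=\lambda\}$, and the processes $\nu_{p_\theta}(k_{\psi_\theta(x)})$ and $\nu(k_x^\theta)$, $x\in M$, have the same law. Also $\psi_0=\mathrm{id}$, $k^0_x=k_x$, and $k_x^\theta(y)=0$ for $|x-y|\ge2h$.*

*(ii) Regard $(\psi_\theta(x)-x)/g$ as a function of $(x/g,\theta)$, and $k^\theta_x(y)$ as a function of $(x/h,y/h,\theta)$. Their derivatives of total order at most $l$, and of order less than $l$ in $\theta$, are uniformly bounded.*

*(iii) The first $\theta$-derivatives of $\psi_\theta$ and $k^\theta$ at zero are linear in $\phi$.*

The second result describes the effect of a small change of kernel and drift. Consider pairs $u=(\kappa,v)$, where $v:M\to\mathbb R$ and each $\kappa_x$, $x\in M$, is a $C^J$ function vanishing for $|x-y|\ge2h$. Let $\|u\|$ be the least number such that $v$ and all functions
$$x\mapsto h^{|i|}\partial_y^i\kappa_x(y),\qquad|i|\le J,\quad y\in\mathbb R^d,$$
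are bounded by $\|u\|$ and have Lipschitz constant at most $\|u\|/h$. Given $\beta=\beta_n:\mathbb R^d\to\mathbb R$, put
$$T(u)=\sup_{x\in M}|\nu(k_x+\kappa_x)+\beta(x)+v(x)|,\qquad G(u,t)=P(T(u)\le t).$$

**Proposition 3.4** *Suppose $\sup|\beta|=O(1)$ and $h\sup|\nabla\beta|\to0$. Let $t_0$ be a quantile of $G(0,\cdot)$ at a level bounded away from $0$ and $1$. For every $\varepsilon>0$ there is an integer $J$, not depending on $t_0$, for which the following holds when $n$ is large. There are a linear functional $\Lambda$ and a number $D$, with $|\Lambda u|\le n^\varepsilon\|u\|$ and $|D|\le n^\varepsilon$, such that for all $u$ of finite norm and all $\tau$,*
$$|G(u,t_0+\tau)-G(0,t_0)-\Lambda u-D\tau|\le n^\varepsilon\{(\|u\|+|\tau|)^2+n^{-2}\}.\tag{3.2}$$
*If $\beta=0$, then also*
$$|\Lambda(0,v)|\le n^\varepsilon m^{-1/4}\|(0,v)\|.\tag{3.3}$$

In case (b) take $\beta=0$. In case (a) take $\beta=\mathcal Bq$. In that case Taylor's formula and $B=O(1)$ give
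$$\sup|\nabla^i\mathcal Bp|\lesssim\sup|\nabla^{r+i}p|.\tag{3.4}$$
Hence $\sup|\beta|=O(1)$ and $h\sup|\nabla\beta|\lesssim h^{\min(1,s-r)}\to0$.

Let $F_0=G(0,\cdot)$ and $\delta=n^{-2}$. Let $F^*$ be the conditional distribution function of $\sqrt m$ times the bootstrap supremum. Apply Proposition 3.4 at $t_\pm$, with $\varepsilon/2$ for $\varepsilon$, to obtain $\Lambda_\pm$ and $D_\pm$. Letting $\tau\uparrow0$ in (3.2) bounds the jump of $F_0$ at $t_\pm$, so
$$F_0(t_\pm)=1-\alpha+O(n^{\varepsilon/2-2}).\tag{3.5}$$

*Verification of (P1) and (P3).* Put $\phi=\hat p-q$, $\theta=\gamma_n\log^2n$, $\gamma=\theta\log^2n$ and $l=J+r+2$. By (3.1), with $n'$ and $g$ for $n$ and $h$, the event
$$\mathcal E=\{\sup|\nabla^i\phi|\le\theta g^{j-i}\text{ for }0\le i\le l\}$$
holds w.o.p. Fix a pilot sample in $\mathcal E$ and apply Lemma 3.3 to $\phi/\theta$. A Taylor expansion in the parameter gives
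$$k_x^\theta=k_x+\kappa_x+\theta^2\kappa_x'.$$
Here $\kappa$ is linear in $\phi$, $\|(\kappa,0)\|\lesssim\theta$, and a constant multiple of $\kappa'$ satisfies the conditions for (3.1).

In case (b) put $v=0$. In case (a), (3.4) shows that $\mathcal Bq$ and $\mathcal B(\phi/\theta)$ have $i$th derivatives of size $O(g^{-i})$ for $i\le2$. By Lemma 3.3, the function $(\mathcal Bp_\vartheta)(\psi_\vartheta(x))$ therefore has bounded derivatives up to order two in $(x/g,\vartheta)$. It follows that
$$(\mathcal B\hat p)(\psi_\theta(x))=\beta(x)+v(x)+O(\theta^2),$$
with $v$ linear in $\phi$ and $\|(0,v)\|\lesssim\theta$.

Let $u=(\kappa,v)$. In both cases, Lemma 3.3(i) and (3.1) provide a variable with law $F^*$ that is w.o.p. within $O(\theta^2\log n)$ of $T(u)$ and within $\gamma$ of $T(0)$. The latter gives (P1). The former, with (3.2) and (3.5), gives (P3) with $\xi_\pm=\Lambda_\pm u$ and error $O(n^{\varepsilon/2}\gamma^2)$.

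The map $\phi\mapsto\Lambda_\pm u$ is a nonrandom linear functional on $C_b^l(\mathbb R^d)$ of norm $n^{O(1)}$, and we use it to define $\xi_\pm$ off $\mathcal E$ as well. In that space $\phi$ has mean zero and norm at most $n^{O(1)}$. Hence $E\xi_\pm=0$, and
$$|E\xi_\pm1_{\mathcal E}|\le n^{O(1)}P(\mathcal E^c)\le n^{-2}.\tag{3.6}$$

*Verification of (P2).* If $L$ has order $r'$, then $\sup|\nabla^i(f-q)|\lesssim g^{\min(r',s-i)}$ for $i<s$. By (A.iii), $|f-q|_2\le\theta'$ for some $\theta'\asymp g^{s-j}$. Apply Lemma 3.3 with $l=2$ to $(f-q)/\theta'$, and write $\psi$ for the map at parameter $\theta'$. By (3.1), a variable with the law of $Z$ lies w.o.p. within $O(\theta'\log n)$ of
$$\sup_{x\in M}|\nu(k_x)+(\mathcal Bf)(\psi(x))|.$$

In case (a), (3.4) gives
$$|(\mathcal Bf)\circ\psi-\beta|\lesssim\sup|\nabla^r(f-q)|+g\theta'\sup|\nabla\beta|\lesssim g^{s-r}.$$
The supremum is then $T(0)+O(g^{s-r})$.

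In case (b), $\sup|\mathcal Bf|+h\sup|\nabla\mathcal Bf|\lesssim B$. The supremum is then $T(u_0)$ with $u_0=(0,(\mathcal Bf)\circ\psi)$ and $\|u_0\|\lesssim B$. By (3.3), $|\Lambda_\pm u_0|\lesssim n^{\varepsilon/2}Bm^{-1/4}$.

In both cases (3.2) and (3.5) yield (P2). Thus Conditions (P) hold with
$$\omega\lesssim n^{\varepsilon/2}(\rho_n\log n+\gamma^2).$$
Lemma 2.1 and (3.6) give both assertions. $\square$

## 4 Further remarks and outlook

Our kernels are smoother than those of Mammen and Polonik (2013), and we lose a factor $n^\varepsilon$ where they lose a logarithm. Both costs come from the local polynomial approximation in Section 5.4. We do not know whether they can be avoided.

Two other questions remain open. We prove no lower bound, so the exponents in Corollary 3.2 are not claimed to be optimal. Also, the quadratic bound requires a separate pilot sample. Without one, the dependence between $Z$ and $\xi_\pm$ would have to be analysed.

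## 5 Appendix

### 5.1 Proof of Lemma 2.1

On $\mathcal E$, (P1) implies
$$t_--\gamma\le\hat t\le t_++\gamma.\tag{5.1}$$
Together with (P2), this proves the first bound.

For the second, work on $\mathcal E$ and put $t'=\max(\hat t,t_+-\gamma)$, so that $|t'-t_+|\le\gamma$. For $t<t'$ we have $F^*(t)\le1-\alpha+2\delta$, either by the definition of $\hat t$ or by (P1). Letting $t\uparrow t'$ in (P3) gives $D_+(t'-t_+)+\xi_+\le\omega+2\delta$. By (P2),
$$F(\hat t)\le F(t')\le1-\alpha-\xi_++2\omega+2\delta.$$
Likewise $t''=\min(\hat t,t_-+\gamma)$ satisfies $|t''-t_-|\le\gamma$ and $F^*(t'')\ge1-\alpha-2\delta$. Therefore
$$F(\hat t)\ge F(t'')\ge1-\alpha-\xi_--2\omega-2\delta.$$
Under independence $P(Z\le\hat t)=EF(\hat t)$, and taking expectations finishes the proof. $\square$

### 5.2 Proof of Lemma 2.2

Let $\pi'$ be $\pi$ or one of its first partial derivatives. Then
$$\int\sup_z|\pi'(\mathbf y,z)|\,d\mathbf y\le\|\partial_z\pi'\|_1\le N.$$
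So the Lipschitz function $\varpi(\mathbf y)=\pi(\mathbf y,H(\mathbf y))$ satisfies $\|\varpi\|_1\le N$ and $\|\partial_i\varpi\|_1\le2N^2$.

Put $H_1=\min_x(\ell_x+\Delta_x)$. Replacing $\tilde H$ by $H_1$ changes the probability by at most $N\omega$. Since $|H_1-H|\le\gamma$, Taylor's formula in $z$ gives
$$\Big|P(V\le H_1(\mathbf Y))-P(V\le H(\mathbf Y))-\int\varpi\,(H_1-H)\Big|\le N\gamma^2/2.$$

It remains to compare $H_1-H$ with $\Delta_{x(\mathbf y)}$. Let $\mathbf e_i$ be the coordinate vectors. Since $H$ is concave,
$$\Gamma_i(\mathbf y)=2H(\mathbf y)-H(\mathbf y+\gamma\mathbf e_i)-H(\mathbf y-\gamma\mathbf e_i)\ge0.$$
Fix $\mathbf y$ and $x$, and write $x_0=x(\mathbf y)$. Choose $\mathbf d=\pm\gamma\mathbf e_i$ with $(w_x-w_{x_0})\cdot\mathbf d=\gamma|w_x-w_{x_0}|_\infty$. The inequalities $H(\mathbf y+\mathbf d)\le\ell_x(\mathbf y+\mathbf d)$ and $H(\mathbf y-\mathbf d)\le\ell_{x_0}(\mathbf y-\mathbf d)$ give
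$$\ell_x(\mathbf y)-\gamma|w_x-w_{x_0}|_\infty\ge H(\mathbf y)-\Gamma_i(\mathbf y).$$
Using (2.1) and minimizing over $x$, we obtain
$$0\le H+\Delta_{x_0}-H_1\le\omega+\sum_i\Gamma_i.$$
Finally, a change of variables shows that
$$\int\varpi\,\Gamma_i=\int\{\varpi(\mathbf y+\gamma\mathbf e_i)-\varpi(\mathbf y)\}\{H(\mathbf y+\gamma\mathbf e_i)-H(\mathbf y)\}\,d\mathbf y\le2N^3\gamma^2.$$
Sum over $i\le l\le N$ and add the errors. $\square$

### 5.3 Proof of Lemma 3.3

We use a conditional quantile transformation, as in Rosenblatt (1952), anchored at the contour. Write Lebesgue measure on $\mathcal O$ as $\mathcal J(\sigma,z)\,d\sigma\,dz$, with $\mathcal J$ smooth and positive. Put
$$\Phi_\theta(\sigma,z)=\int_{\zeta_{p_\theta}(\sigma)}^z(p_\theta\mathcal J)(\sigma,t)\,dt.$$
On $\mathbb T=\{x:\operatorname{dist}(x,M)<5g\}$ define $\psi_\theta(\sigma,z)=(\sigma,z')$ by
$$\Phi_\theta(\sigma,z')=\Phi_0(\sigma,z).$$
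There is a unique solution, since $\partial_z\Phi_\theta\gtrsim1$ and $\Phi_0=O(g)$ on $\mathbb T$. The map is injective and sends $M$ onto $\{p_\theta=\lambda\}$. Differentiating in $z$ shows that it carries $q\,dx$ on $\mathbb T$ to $p_\theta\,dx$ on $\psi_\theta(\mathbb T)$.

Around a point of $M$, take a chart from a fixed finite atlas and rescale $(\sigma,z)$ by $1/g$. On bounded sets, $(p_\theta-\lambda)/g$ has uniformly bounded derivatives up to order $l$ in the rescaled variables and $\theta$. Its derivative in the rescaled $z$ is at least $1/2$. By the implicit function theorem, the rescaled $\zeta_{p_\theta}$ has bounded derivatives up to order $l$, and then so has $\Phi_\theta/g$. A second application of that theorem proves (ii) for $\psi_\theta$.

In particular $|\nabla\psi_\theta-I|\le1/4$ if $\theta_0$ is small. Define
$$k_x^\theta(y)=K\big((\psi_\theta(x)-\psi_\theta(y))/h\big)\quad\text{for }|x-y|<3h,$$
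and set it to zero otherwise. It vanishes for $|x-y|\ge3h/2$. By the contraction principle, the image under $\psi_\theta$ of the ball of radius $2h$ about $x$ contains the support of $k_{\psi_\theta(x)}$. Hence $k_{\psi_\theta(x)}$ vanishes off $\psi_\theta(\mathbb T)$, and $k_{\psi_\theta(x)}\circ\psi_\theta=k^\theta_x$ on $\mathbb T$. This proves (i).

Consider a derivative of $(\psi_\theta(x)-\psi_\theta(y))/h$ in $(x/h,y/h,\theta)$ of the orders in (ii). If its spatial order is $i\ge1$, it is $O((h/g)^{i-1})=O(1)$. If it involves only $\theta$, it is bounded by the mean value theorem, since $|x-y|<3h$. The chain rule now gives (ii) for $k^\theta$.

At $\theta=0$,
$$\partial_\theta\Phi_\theta=\int_{\zeta_q}^z\phi\mathcal J\,dt+\lambda\Big(\frac{\phi\mathcal J}{\partial_zq}\Big)(\sigma,\zeta_q),\qquad\partial_\theta z'=-\frac{\partial_\theta\Phi_\theta}{q\mathcal J}.$$
Both are linear in $\phi$, which proves (iii). $\square$

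### 5.4 Proof of Proposition 3.4

We condition on the numbers of observations in cubes slightly smaller than $h$. These counts locate the few places where the supremum can be near $t_0$. The remaining randomness there is, up to a negligible error, a vector of moderate dimension with a smooth density, and Lemma 2.2 applies to it.

Let $\eta=n^{-\epsilon_0}$, with $\epsilon_0>0$ so small that $\mu=m\eta^d$ exceeds a positive power of $n$. Choose $J\ge2$ with $\eta^{J-1}\le n^{-3}$. Write $a\preceq b$ if $a\le c_1\eta^{-c_2}b$, where $c_1$ is a constant and **$c_2$ depends only on $d$**. In particular $c_2$ does not depend on $J$ or $\epsilon_0$. Since $\epsilon_0$ can be taken arbitrarily small, it suffices to prove the assertions with $\preceq$ in place of "$\le n^\varepsilon$".

The gradient of $q$ is bounded, uniformly Lipschitz, and bounded away from zero on $M$. So there is a constant $R$ with the following property. If $\operatorname{dist}(y,M)\le h$, the segment of length $Rh$ from $y$ in direction $\nabla q(y)$ ends at distance more than $h$ from $M$.

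**Step 1: Local moments.** Partition $\mathbb R^d$ into cubes $Q$ of side $\eta h$ with centres $y_Q$, and keep those within distance $(R+2)h$ of $M$. Let $\mathcal N=(N_Q)$ be the numbers of points $U_i$ in these cubes. Then $EN_Q\asymp\mu$. Call the counts *regular* if $|N_Q-EN_Q|\le\sqrt\mu\log n$ for all $Q$. They are regular w.o.p.

For $y\in Q$ and a $C^J$ function $k$, define
$$\mathbf p_Q(y)=\Big(\Big(\frac{y-y_Q}{\eta h}\Big)^i\Big)_{1\le|i|<J},\qquad a_Q(k)=\eta^{d/2}\Big(\frac{(\eta h)^{|i|}\partial^ik(y_Q)}{i!}\Big)_{1\le|i|<J},$$
$$S_Q=\mu^{-1/2}\sum_{U_i\in Q}\{\mathbf p_Q(U_i)-E[\mathbf p_Q(U_1)\mid U_1\in Q]\}.$$
For $k=k_x$ or $k=\kappa_x/\|u\|$, Taylor's formula gives
$$k(y)=k(y_Q)+\eta^{-d/2}a_Q(k)\cdot\mathbf p_Q(y)+O(\eta^J),\qquad y\in\bar Q.\tag{5.2}$$
For regular counts, the cubes meeting the support of $k$ contain $O(m)$ points. Hence
$$\nu(k)=E[\nu(k)\mid\mathcal N]+\sum_Qa_Q(k)\cdot S_Q+O(n^{-2}).\tag{5.3}$$
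Moreover,
$$E[\nu(k)\mid\mathcal N]=\int k\varphi,\qquad\varphi=\frac{nq}{\sqrt m}\sum_Q\frac{N_Q-EN_Q}{EN_Q}1_Q,\qquad|\varphi|\preceq h^{-d}.\tag{5.4}$$

Given regular counts, the $S_Q$ are independent. We claim that each has a compactly supported $C^2$ density whose derivatives of order at most two have $L^1$ norm $O(1)$.

We use the following van der Corput estimate (Stein and Wainger, 2001, Proposition 2.1). Let $\mathcal P$ be a real polynomial of degree at most $J$, with no constant term and coefficient vector $w$. Let $\Omega$ be a convex subset of a fixed ball, and let $\varrho$ be $C^1$ on that ball. Then $|\int_\Omega e^{\mathrm i\mathcal P}\varrho|\lesssim|w|^{-1/J}\|\varrho\|_{C^1}$.

Let $\chi_Q$ be the characteristic function of the centred vector $\mathbf p_Q(U_1)$, given $U_1\in Q$. The estimate gives $|\chi_Q(w)|\lesssim|w|^{-1/J}$. The conditional law of $U_1$ also dominates half the uniform law on $Q$. Thus $|\chi_Q|\le(1+|\chi_0|)/2$, where $\chi_0$ corresponds to the uniform law and does not depend on $n$ or $Q$. A nonconstant polynomial of a uniform vector has no atoms, so $1-|\chi_0(w)|\gtrsim|w|^2$ on bounded sets. Together these bounds give $|\chi_Q(w)|\le(1+|w|^2)^{-c}$ for some $c>0$.

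The characteristic function of $S_Q$ is $\chi_Q(w/\sqrt\mu)^{N_Q}$. All derivatives of $\chi_Q$ are bounded, $|\nabla\chi_Q(w)|\lesssim|w|$, and $N_Q\asymp\mu$. Its derivatives of any fixed order $i$ are therefore
$$O\big((1+|w|)^i(1+|w|^2/\mu)^{-c(N_Q-i)}\big)=O\big((1+|w|)^{-a}\big)$$
for every fixed $a$. By Fourier inversion, the density and its first two derivatives decay uniformly faster than any fixed power. The support is compact because the summands are bounded. This proves the claim.

**Step 2: The active set.** Put $W(x)=\nu(k_x)+\beta(x)$ and $\bar W(x)=E[W(x)\mid\mathcal N]$. Given regular counts, $W(x)-\bar W(x)$ is a sum of $O(m)$ independent centred terms of size $O(\eta/\sqrt m)$. Hoeffding's inequality on an $n^{-2}$-net gives
$$\sup_M|W-\bar W|\le\eta\log n\quad\text{w.o.p.}\tag{5.5}$$
The central limit theorem at one point of $M$ gives $t_0\gtrsim1$, and (3.1) gives $t_0\lesssim\log n$. Define the compact set
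$$\mathcal A=\{x\in M:|\bar W(x)|\ge t_0-3\eta\log n\},$$
which depends only on the counts. We claim that w.o.p. it is covered by at most $\eta^{-1}$ balls of radius $h$.

For $d=1$ the cardinality of $M$ is bounded, so let $d\ge2$. Put $\varsigma^2=\lambda\int K^2$ and $z_a=\varsigma\sqrt{2a\log(1/h)}$. Let $\tilde\nu$ be the version of $\nu$ with a Poisson$(n)$ number of points and the same nonrandom centring. Uniformly in $x\in M$ and $|t|\le\log n$,
$$\log Ee^{t\tilde\nu(k_x)}=n\int\big(e^{tk_x/\sqrt m}-1-tk_x/\sqrt m\big)q=\tfrac12\varsigma^2t^2(1+o(1)).$$
The Gärtner–Ellis theorem, applied along arbitrary sequences of points, shows that for each $a>0$,
$$P(|\tilde\nu(k_x)|>z_a)=h^{a+o(1)}\quad\text{uniformly in }x\in M.$$
The variables at $3h$-separated points are independent. We draw two conclusions, with $a=d-1-\epsilon_0/4$ and $a'=d-1-\epsilon_0/2$.

First, $M$ contains a $3h$-separated set of cardinality of order $h^{1-d}$. Hence $\sup_M|\tilde\nu(k_x)|>z_a$ w.o.p.

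Second, take a maximal $(h/\log n)$-separated net in $M$. It splits into $O(\log^dn)$ classes that are $3h$-separated. The expected number of net points with $|\tilde\nu(k_x)|>z_{a'}$ is $h^{-\epsilon_0/2+o(1)}\le n^{\epsilon_0/2+o(1)}$. By Chernoff's bound in each class, w.o.p. there are at most $\eta^{-1}$ such points.

The Poisson sample size equals $n$ with probability of order $n^{-1/2}$, so both conclusions also hold for $\nu$. The first implies $t_0\ge z_a-O(1)$. By (3.1), $\sup_x|\nabla_x\nu(k_x)|\lesssim h^{-1}\log n$ w.o.p. With (5.5), it follows that each point of $\mathcal A$ is within $h/\log n$ of a net point where $|\nu(k_x)|\ge z_a-O(1)>z_{a'}$. This proves the claim.

Call the counts *good* if they are regular and this covering exists. In Steps 3 and 4 we fix good counts with $\mathcal A\ne\emptyset$. Let $S$ collect the $S_Q$ for the cubes within distance $(R+2)h$ of $\mathcal A$. Its dimension is $O(\eta^{-d-1})$. Let $\mathbf a(x)$ and $\mathbf a'(x)$ collect the corresponding $a_Q(k_x)$ and $a_Q(\kappa_x)$. For $x\in\mathcal A$, no other cube contributes to (5.3).

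**Step 3: A transversal direction and separation of the constraints.** For each $y\in\mathbb R^d$ there is a vector $e_y$, measurable in $y$, such that
$$|e_y|\preceq1,\qquad k_x(y)=\mathbf a(x)\cdot e_y+O(n^{-3})\quad\text{for all }x\in\mathcal A.\tag{5.6}$$
If $\operatorname{dist}(y,\mathcal A)>h$, take $e_y=0$. Otherwise follow the segment of length $Rh$ described above, at whose end every $k_x$, $x\in M$, vanishes. Cut it into $O(1/\eta)$ pieces, each within one closed cube, and add the increments given by (5.2). The terms $k_x(y_Q)$ cancel in each increment, and (5.6) follows.

Since $h\sup|\nabla\beta|\to0$, (5.4) gives $\bar W(x)=\int k_x\,(\varphi+h^{-d}\beta)+o(1)$ uniformly. The $h$-neighbourhood of $\mathcal A$ has volume $\preceq h^d$. So the vector $e'=\int e_y\,(\varphi+h^{-d}\beta)(y)\,dy$ satisfies
$$|e'|\preceq1,\qquad\mathbf a(x)\cdot e'=\bar W(x)+o(1)\quad\text{on }\mathcal A.$$
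Put $e=e'/|e'|$ and $A_x=1/(\mathbf a(x)\cdot e)$. On $\mathcal A$ we have $|\bar W|\gtrsim1$ and $|\mathbf a|\preceq1$. Therefore $A_x$ has the sign of $\bar W(x)$, and $1\preceq|A_x|\preceq1$.

Put $w_x=A_x\mathbf a(x)-e\in e^\perp$, and fix orthonormal coordinates in $e^\perp$. With $\mathrm d(x,x')=\min(1,|x-x'|/h)$, we claim that
$$\mathrm d(x,x')\preceq|w_x-w_{x'}|_\infty+n^{-3},\qquad x,x'\in\mathcal A.\tag{5.7}$$
By (5.6), the function $\Psi=A_xk_x-A_{x'}k_{x'}$ satisfies $\sup|\Psi|\preceq|w_x-w_{x'}|_\infty+n^{-3}$. If $|x-x'|>2h$, the two supports are disjoint and $\sup|\Psi|\gtrsim|A_x|$. Otherwise we use that $K$ has order at least two, so that
$$h^{-d}\int\Psi(y)(y-x')\,dy=A_x(x-x').$$
This gives $|A_x||x-x'|\lesssim h\sup|\Psi|$. In both cases (5.7) follows.

**Step 4: The expansion.** Let $\gamma=\|u\|+|\tau|$ and $\bar v(x)=E[\nu(\kappa_x)\mid\mathcal N]+v(x)$. On $\mathcal A$, the functions $\mathbf a$, $\bar W$ and $A$ have suprema and $\mathrm d$-Lipschitz constants $\preceq1$. For $\mathbf a'$ and $\bar v$ these quantities are $\preceq\gamma$. This follows from the definitions, (5.4) and the bound on $|A_x|$.

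Suppose first that $\gamma\le\eta^{c_3}$, where $c_3\ge2$ depends only on $d$ and is so large that $|A_x\mathbf a'(x)\cdot e|\le1/2$. By (3.1) and (5.5), w.o.p. the process in $T(u)$ has modulus at most $t_0+\tau$ outside $\mathcal A$, and has the sign of $A_x$ on $\mathcal A$. By (5.3), the event $\{T(u)\le t_0+\tau\}$ then lies between the two events
$$A_x\{\bar W(x)+\bar v(x)+(\mathbf a(x)+\mathbf a'(x))\cdot S\}\le|A_x|(t_0+\tau\pm c_1n^{-2})\quad\text{for all }x\in\mathcal A.\tag{5.8}$$

Write $S=\mathbf Y+Ve$ with $\mathbf Y\in e^\perp$, and define
$$\ell_x(\mathbf y)=|A_x|t_0-A_x\bar W(x)-w_x\cdot\mathbf y,$$
$$\Delta_x(\mathbf y)=|A_x|\tau-A_x\{\bar v(x)+\mathbf a'(x)\cdot(\mathbf y+\ell_x(\mathbf y)e)\}.$$
Solving (5.8) for $V$ gives $V\le\tilde H(\mathbf Y)$, where
$$\tilde H(\mathbf y)=\min_{x\in\mathcal A}\Big\{\ell_x(\mathbf y)+\frac{\Delta_x(\mathbf y)\pm c_1|A_x|n^{-2}}{1+A_x\mathbf a'(x)\cdot e}\Big\}.$$
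By Hoeffding's inequality, $|\mathbf Y|\le\eta^{-d-1}$ w.o.p. Outside that ball we may therefore redefine $\Delta_x=0$ and $\tilde H=H=\min_x\ell_x$.

Now $\Delta_x$ has supremum and $\mathrm d$-Lipschitz constant $\preceq\gamma$, and
$$|\tilde H-\min_x(\ell_x+\Delta_x)|\preceq\gamma^2+n^{-2}.$$
By Step 1, the first and second derivatives of the density of $S$, in any orthonormal coordinates, have $L^1$ norm $\preceq1$. In view of (5.7), Lemma 2.2 applies with $N\preceq1$, and its remainder is $\preceq\gamma^2+n^{-2}$.

The function $H$ and its minimizer do not depend on $(u,\tau)$. So the integral in Lemma 2.2 is linear in $(u,\tau)$, and its modulus is $\preceq\gamma$. Define $\Lambda u+D\tau$ as its expectation over the counts, using the value zero if the counts are not good or $\mathcal A$ is empty. When $\mathcal A$ is empty, both $T(u)\le t_0+\tau$ and $T(0)\le t_0$ hold outside the exceptional events above. Those events have total probability at most $n^{-2}$.

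Averaging over the counts and subtracting the case $(u,\tau)=0$ proves (3.2) for $\gamma\le\eta^{c_3}$. For larger $\gamma$, the left side of (3.2) is $\preceq1+\gamma\preceq\gamma^2$.

**Step 5: Proof of (3.3).** Let $\beta=0$. As for two-sided intervals at a point (Hall, 1992), approximate symmetry reduces the effect of a bias. We couple $\nu$ with its negative, using two known results.

- The empirical distribution function $F_n$ of $n$ uniform variables can be coupled with a Brownian bridge $\mathbb B$ so that $\sup_t|n(F_n(t)-t)-\sqrt n\,\mathbb B(t)|$ exceeds $c\log n+z$ with probability at most $ce^{-z/c}$. Here $c$ is universal (Komlós, Major and Tusnády, 1975).
- Consider a sum of independent centred vectors of norm at most $b$. For each $z>0$ it can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $z$ with probability at most $ce^{-z/(cb)}$. Here $c$ depends only on the dimension (Zaitsev, 1987, with Strassen's theorem).

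Represent the cubes by disjoint subintervals of $[0,1]$, and apply the first coupling to $\mathbb B$ and to $-\mathbb B$. This gives two count vectors with the law of $\mathcal N$ such that, w.o.p., both are regular and
$$|N_Q+N_Q'-2EN_Q|\lesssim\log^2n\quad\text{for all }Q.$$
Given these counts, take independent centred Gaussian vectors $\mathbf g_Q$ with the covariance of $\mathbf p_Q(U_1)$ given $U_1\in Q$. Independently for each cube, generate the points of the two samples by the second coupling, matching $S_Q$ with $\sqrt{N_Q/\mu}\,\mathbf g_Q$ and $S_Q'$ with $-\sqrt{N_Q'/\mu}\,\mathbf g_Q$. Then $|S_Q+S_Q'|\lesssim\mu^{-1/2}\log^2n$ for all $Q$ w.o.p.

Each $k_x$ involves $O(\eta^{-d})$ cubes. By (5.3) and (5.4), the two processes satisfy
$$\sup_{x\in M}|\nu(k_x)+\nu'(k_x)|\le\tau_0\quad\text{w.o.p.},$$
for a number $\tau_0\preceq m^{-1/2}$. Consequently
$$G((0,v),t_0)\le G((0,-v),t_0+\tau_0)+n^{-2}.$$
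For $\|(0,v)\|=m^{-1/4}$, expanding both sides by Step 4 gives $2\Lambda(0,v)\preceq m^{-1/2}$. The same holds for $-v$, and (3.3) follows by linearity. $\square$
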